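# On the worst-case value of labelled examples in semi-supervised multi-class classification problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlimited unlabelled data reveal the $K$ components of an identifiable mixture, but not the class that each component represents. For equiprobable classes, Ortigosa-Hernández, Inza and Lozano bounded the excess error that remains after $l$ labelled examples in terms of $K$, $l$ and a gap $\gamma$ between the components. We find the best possible bound in these three quantities. First, we determine it up to universal constants for all $K\ge3$, $l$ and $\gamma$. Then, for fixed $0<\gamma<1$, we determine it up to a factor $1+o(1)$, uniformly in $K$, as the number $n=l/K$ of labels per class grows. In the worst case over $K$, the exponent in $n$ is $\min\{2(1-\sqrt{1-\gamma^2}),\gamma\}$, and the hardest mixture changes at $\gamma=4/5$. The finite-sample upper bound extends to imperfect models and unequal priors.

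**Keywords:** Semi-supervised learning, probability of error, multi-class classification, minimax risk, linear assignment.

## 1 Introduction

Castelli and Cover [1], [2] isolated the role of labels in semi-supervised learning (SSL). Once unlabelled data have identified the two components of a mixture, labelled examples only have to name them, and the error approaches the Bayes error $e_B$ exponentially fast.

Ortigosa-Hernández, Inza and Lozano [3] carried this model over to $K$ classes. Their general bound on the optimal probability of error [3, Theorem 7] states that, for equal priors,

$$P_e(l,\infty)-e_B\le 2\exp\Big\{-\frac{l\lambda^2}{2K}\Big\},\qquad \lambda=\frac{\gamma}{K},\tag{1}$$

where $\gamma$ is the gap defined in Section 2. They ask whether the error can decrease faster, and give a lower bound for Gaussian components.

We answer this question by computing the largest excess error $\mathcal E(K,l,\gamma)$ over all mixtures with gap at least $\gamma$. Writing $n=l/K$, the contributions are the following:

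- An explicit formula for $\mathcal E(K,l,\gamma)$, correct up to universal constants for all $K\ge3$, $l$ and $\gamma$ (Theorem 2). It implies $P_e(l,\infty)-e_B\le Ce^{-n\gamma^2}$, whose exponent is $2K^2$ times that of (1).
- The exact asymptotics of $\mathcal E(K,l,\gamma)$, including the leading constant and uniformly in $K$, together with an $O(K^3)$ procedure that attains them (Theorem 3).
- The number of labels per class that is necessary and sufficient for a small excess error, whatever the number of classes (Corollary 1).

Section 2 sets out the framework and Section 3 reviews earlier work. Section 4 describes two learning strategies, and Section 5 proves the bounds on the probability of error. Section 6 turns to the number of labelled examples. Sections 7 and 8 contain remarks and a summary.

## 2 General notation and framework

### 2.1 Framework

There are $K\ge3$ equiprobable classes with linearly independent densities $f_1,\dots,f_K$. The learner knows the components, but not their correspondence with the labels. As in [3], this correspondence is uniform over the $K!$ possibilities. We denote by $P_e(l,\infty)$ the least probability of misclassifying a new instance, over all procedures that use $l$ i.i.d. labelled examples.

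Let $R_1,\dots,R_K$ be the Bayes decision regions, with ties resolved in any fixed way, and let $p_{ij}=\int_{R_j}f_i$. The *gap* of the mixture is $\min_{i\ne j}(p_{jj}-p_{ij})\in[0,1]$. We study

$$\mathcal E(K,l,\gamma)=\sup\{P_e(l,\infty)-e_B:\ \text{the mixture has gap at least }\gamma\}.\tag{2}$$

This function is non-increasing in $l$ and in $\gamma$.

### 2.2 Notation

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We set $\eta=1/K$, except in Section 5.1, where any $\eta\le1/3$ bounding the priors is allowed. Put

$$n=l\eta,\quad s=n\gamma^2,\quad \beta=\sqrt{1-\gamma^2},\quad \rho=1-2\eta(1-\beta),\quad \mu=K\Big(1-\frac{2\gamma}K\Big)^{l/2}.$$

With $h(\mu)=\mu-1+e^{-\mu}\asymp\min\{\mu,\mu^2\}$, the two terms of our formula are

$$T_1=\frac{\rho^l}{\sqrt{1+n\beta}},\qquad T_2=\frac{\gamma}{K}\,h(\mu).\tag{3}$$

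Since $\log(1-x)\ge-x-x^2\ge -2x$ on $[0,2/3]$, we have

$$\frac{\gamma^2}2\le1-\beta\le\gamma^2,\qquad \rho\ge\frac13,\qquad \rho^l\ge e^{-4s},\qquad T_1\ge\frac{\gamma\rho^l}{\sqrt{1+s\beta}}.\tag{4}$$

For $\eta=1/K$, the same inequality gives $\mu\ge Ke^{-\gamma n-2s/K}$. If $Ke^{-\gamma n}>1$, then $s\le\gamma n\le K$. Hence

$$Ke^{-\gamma n}\le\max\{1,e^2\mu\}.\tag{5}$$

For $0<\gamma<1$, let $z=\sqrt{(1+\gamma)/(1-\gamma)}$ and $w=z+z^{-1}-2$. Then

$$(1-\gamma)z=\frac{1+\gamma}{z}=\beta,\qquad w=\frac{2(1-\beta)}\beta,\qquad \log z\ge\gamma,\tag{6}$$

and $\log z\le2\gamma$ when $\gamma\le1/2$.

## 3 Literature review

### 3.1 Correct models

Castelli and Cover [1] found the exact error exponent for two classes. The multi-class study [3] shows that the maximum likelihood rule $\mathrm{PC_{SSL}}$ maximises the probability of recovering the whole correspondence. That criterion differs from the classification error, and we do not use this rule. Like the proof of (1), our upper bounds go through voting.

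The text of [3] also describes $\lambda$ as reaching 1, which would amount to reading $\lambda=\gamma$ in (1). Even on that reading, the exponent in (1) is at most half of the one obtained here.

### 3.2 Imperfect models

Rigollet [4] proved exponential bounds for majority votes within clusters when there are two labels. Chen and Li [5] introduced the multi-class Voting rule, and (1) is deduced in [3] from their bound.

The closest later work is by Dan, Leqi, Aragam, Ravikumar and Xing [6]. For equally probable regions, they recover the whole correspondence with probability $1-\varepsilon$ from $K(1+18\gamma^{-2})\log(K/\varepsilon)$ labels. A factor $\log K$ is unavoidable for that task, because almost every class must be observed. It does not appear in our bounds on the classification error, and we also obtain the exact dependence on $\gamma$.

### 3.3 Matching problems

Shahi, Tuninetti and Devroye [7] study the exact identification of many distributions by summing Bhattacharyya bounds over cycles. Dai, Cullina and Kiyavash [8] bound the number of errors in Gaussian planted matching through a decomposition into cycles and paths. They find a transition between errors due to transpositions and errors due to true pairs with low scores. Our two terms have a similar interpretation, but our bounds must hold for every matrix $(p_{ij})$ with a given gap.

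We borrow the cycle and path method from this literature, and exponential tilting with a local limit estimate from Bahadur and Rao [9]. We also use the negative association of the multinomial distribution [10]: for distinct cells $e$, with counts $N_e$ and any thresholds $t_e$,

$$\Pr(N_e>t_e\text{ for all }e)\le\prod_e\Pr(N_e>t_e).$$

## 4 Semi-supervised multi-class learning strategies

Let $N_{ij}$ be the number of examples with label $i$ that lie in $R_j$. A permutation $\sigma$ defines the classifier that gives label $i$ to $R_{\sigma(i)}$. In the proofs, the labels are numbered so that the identity is the correct permutation.

### 4.1 Voting

Voting [5] returns any $\sigma$ that maximises $\sum_iN_{i\sigma(i)}$. It needs only the regions, and does not need to know $\gamma$.

### 4.2 Weighted Voting

To reach the exact constant we refine this rule. Fix $0<\gamma<1$ and $0<\epsilon<(1-\gamma)/8$, and put $x_0=(1-\gamma)/2$.

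Call $i\neq j$ *twins* if $p_{ij},p_{ji}\ge x_0-\epsilon$. In that case $p_{ii}\ge\gamma+x_0-\epsilon$, so $f_i$ has mass at most $2\epsilon<x_0-\epsilon$ outside $R_i\cup R_j$. Twin pairs are therefore disjoint.

Fix numbers $z_\pm$ with $1/\beta<z_-<z<z_+$. For $p\in[\gamma,1]$, let $\zeta(p)$ be $\sqrt{p/(p-\gamma)}$ clipped to $[z_-,z_+]$, with $\zeta(\gamma)=z_+$.

**Algorithm 1 (Weighted Voting)**

- **Stage 1.** Find a permutation $\sigma$ of maximum weight, where the assignment $(i,j)$ has weight $N_{ij}\log\zeta(p_{jj})$.
- **Stage 2.** Drop every assignment with $N_{i\sigma(i)}=0$. Match the freed labels to the freed regions uniformly at random.
- **Stage 3.** For each twin pair $i<j$, consider the examples that carry one of the two labels now placed on $R_i$ and $R_j$. An example supports the placement if it has the label of $R_j$ and lies in $R_j$, or has the label of $R_i$ and lies outside $R_j$. Swap the two labels if the supporters are a minority, and toss a fair coin if there is a tie.

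Given the counts and the matrix $(p_{ij})$, both strategies run in time $O(K^3)$ by the Hungarian method.

## 5 Probability of error in the multi-class framework

We will need a standard local estimate.

**Lemma 1.** *Let $S$ be a sum of $l$ i.i.d. steps equal to $-1,0,1$ with probabilities $q_-,q_0,q_+$, where $q_0\ge1/3$.*

*(a) $\max_k\Pr(S=k)\le C/\sqrt{1+lq_+}$.*

*(b) If $q_-=q_+$ and $v=2lq_+\to\infty$, then $\sup_k|\sqrt{2\pi v}\Pr(S=k)-e^{-k^2/2v}|\to0$, uniformly in the other parameters.*

*Proof.* The characteristic function $\chi$ of a step satisfies $|\chi(t)|^2\le1-2q_0q_+(1-\cos t)$. Thus $|\chi(t)|^l\le e^{-clq_+t^2}$ on $[-\pi,\pi]$, and Fourier inversion gives (a). Along any sequence as in (b), $\chi(t/\sqrt v)^l\to e^{-t^2/2}$. Inversion and dominated convergence then give (b). □

### 5.1 Upper bound

In this subsection the model may be imperfect. The labelled examples follow any distribution whose class priors are at most $\eta\le1/3$, and $R_1,\dots,R_K$ is any partition. We put $p_{ij}=\eta^{-1}\Pr(\text{label}=i,\ \mathbf x\in R_j)$ and assume that $p_{jj}-p_{ij}\ge\gamma\ge0$ for $i\ne j$. Consequently,

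$$p_{ii}\ge\gamma,\qquad \sum_jp_{ij}\le1,\qquad \sum_{j\ne i}p_{ij}\le1-\gamma.\tag{7}$$

A union bound over all the cycles of $\sigma$ would introduce powers of $K$. We avoid them by cutting the cycles at edges that receive little support from the data. An *edge* is a pair $e=(i,j)$ with $i\ne j$. We call it *strong* as follows:

- when $\gamma\ge1/20$, if $N_e\ge1$;
- when $0<\gamma<1/20$, if $p_e>1/20$ or $N_e>np_e+1/\gamma$.

A *piece* $Q$ of length $r=|Q|$ is a sequence of distinct indices $i_1,\dots,i_r$, with the edges $(i_t,i_{t+1})$ for $t<r$. A *closed* piece has $r\ge2$ and the additional edge $(i_r,i_1)$; the other pieces are *open*. A piece is strong if all its edges are.

Take the edges $(i,\sigma(i))$ of the indices moved by $\sigma$, and delete those that are not strong. This partitions the moved indices into strong pieces, which we call the *pieces of $\sigma$*.

Let $b=\min\{1/20,\,p_{i_1i_1}-\gamma\}$ if $Q$ is open and $\gamma<1/20$, and let $b=0$ otherwise. Define

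$$W(Q)=\sum_{e\in Q}N_e-\sum_{t=1}^rN_{i_ti_t},\qquad Y(Q)=W(Q)+nb.$$

**Lemma 2.** *There is a universal $s_0\geq2$ such that, if $0<\gamma<1$ and $s\ge s_0$, then for every $r\ge2$ and every real $x$,*

$$\sum_{|Q|=r}\Pr\big(Q\text{ strong},\ Y(Q)\ge x\big)\le CKe^{-4r}z^{-x}\,T_1/\gamma .$$

*Proof.* We have $K\gamma\eta\le\eta\sum_ip_{ii}\le1$ and $l\gamma\eta\ge s\ge2$. Hence all pieces have $r\le K\le l/2$.

*The tilted measure.* Fix $Q$, and let $A=\sum_tp_{i_ti_t}$ and $B=\sum_{e\in Q}p_e$. The gap condition gives $A\ge B+b+r\gamma$, and the row sums give $A+B\le r$. Therefore

$$\Delta:=\tfrac r2(1-\gamma)-B-\tfrac b2\ge0 .$$

The variable $W=W(Q)$ is a sum of $l$ i.i.d. steps in $\{-1,0,1\}$, and $Ez^W=\phi^l$, where

$$\phi=1+\eta[B(z-1)-A(1-z^{-1})].$$

Since $\log z\le(z-z^{-1})/2$, we have $\log z-1+z^{-1}\le w/2$. Using (6),

$$\begin{aligned}B(z-1)-A(1-z^{-1})+b\log z&\le(B+\tfrac b2)w-r\gamma(1-z^{-1})\\&=-r(1-\beta)-w\Delta .\end{aligned}$$

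As $\rho-y\le\rho e^{-y}$ for $y\ge0$, it follows that

$$\phi\le\rho\exp\big\{-\eta[(r-2)(1-\beta)+w\Delta+b\log z]\big\}\le1.\tag{8}$$

Let $\Pr^*$ be the law with density $z^W/\phi^l$ with respect to $\Pr$. Under $\Pr^*$ the counts are again multinomial, and an edge $e\in Q$ has cell probability $\eta p_ez/\phi$.

*Pieces with $r=2$ and $B>(1-\gamma)/4$.* By (7), there are at most $12K$ of these. Under $\Pr^*$, the steps have $q_+\ge\eta\beta/4$ and $q_0\ge1-2\eta\ge1/3$. Lemma 1(a) and (8) give

$$\Pr(W=k)=\phi^lz^{-k}{\Pr}^*(W=k)\le CT_1z^{-(k+nb)}.$$

Summing the geometric series and using $\log z\ge\gamma$, we obtain $\Pr(Y\ge x)\le CT_1z^{-x}/\gamma$, as required.

*The remaining pieces.* Put $\Lambda=400(1+s\beta)^2$. We claim that each $e\in Q$ satisfies

$${\Pr}^*(e\text{ strong})\le\frac{\Lambda p_e}{(1-\gamma)\phi}.\tag{9}$$

If $\gamma\ge1/20$, this follows from $E^*N_e=n\beta p_e/((1-\gamma)\phi)$ and $n\le400s$.

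Suppose $\gamma<1/20$. If $p_e>1/20$, the right side of (9) exceeds 1. Otherwise, note that $z^{-1}\le\phi\le1$ and $z^2\le1+3\gamma$, so that $np_e\le E^*N_e\le(1+3\gamma)np_e$. Markov's inequality gives

$${\Pr}^*(e\text{ strong})\le\gamma^2E^*(N_e-np_e)^2\le2sp_e+9s^2p_e^2\le11s^2p_e .$$

Since $\beta\ge1/2$, this proves (9).

Now $\Pr(Q\text{ strong},Y\ge x)\le z^{nb-x}\phi^l\Pr^*(Q\text{ strong})$. By negative association and (9), applied to the first $r-1$ edges, this is at most

$$z^{nb-x}\phi^{\,l-r+1}\prod_{t<r}\frac{\Lambda p_{i_ti_{t+1}}}{1-\gamma}.$$

From (8), together with $l-r+1\ge l/2$, $\rho\ge1/3$ and $z^{\eta b}\le2$, we get

$$z^{nb}\phi^{\,l-r+1}\le6^{r-1}\rho^l\exp\big\{-\tfrac n2[(r-2)(1-\beta)+w\Delta]\big\}.$$

By (7), the products $\prod_{t<r}p_{i_ti_{t+1}}/(1-\gamma)$ sum to at most $2K$ over all pieces of length $r$.

For $r=2$, the remaining pieces have $B\le(1-\gamma)/4$ and $b\le(1-\gamma)/2$. Thus $\Delta\ge(1-\gamma)/2$ and $nw\Delta/2\ge s\beta/8$. By (4), their total is at most

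$$12K\Lambda e^{-s\beta/8}\rho^lz^{-x}\le CKz^{-x}T_1/\gamma.$$

For $r\ge3$, the total is at most $2K(6\Lambda)^{r-1}e^{-(r-2)s/4}\rho^lz^{-x}$. Choose $s_0$ so that $(6\Lambda)^2e^{12}\sqrt{1+s}\le e^{s/4}$ for all $s\ge s_0$. Because $r-1\le2(r-2)$ and $r\le3(r-2)$, the total is then at most $2Ke^{-4r}\rho^lz^{-x}/\sqrt{1+s}$. Another application of (4) finishes the proof. □

**Theorem 1. *(Upper bound of the error)*** *In the setting of this subsection, let $e_R$ be the error of the classifier that gives label $j$ to $R_j$, and let $P_e^V$ be the error of Voting. Then*

$$P_e^V-e_R\le CK\eta\Big[T_1+\gamma\min\{e^{-\gamma n},\,K(1-2\gamma\eta)^l\}\Big].$$

*Proof.* Let $\sigma$ be the output of Voting, let $M$ be the number of indices it moves, and let

$$D=\sum_i\big(p_{\sigma(i)\sigma(i)}-p_{i\sigma(i)}\big)\le M.$$

Then $P_e^V-e_R=\eta ED$. Put $X_{ij}=N_{ij}-np_{ij}$ and $H_i=\max_j|X_{ij}|$. Since $\sigma$ scores at least as much as the identity,

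$$nD\le\sum_{i:\,\sigma(i)\ne i}(X_{i\sigma(i)}-X_{ii})\le2\sum_{i:\,\sigma(i)\ne i}H_i.\tag{10}$$

**Case 1: $s<s_0$.** We have $EH_i\le(\sum_jEX_{ij}^2)^{1/2}\le\sqrt n$. Hence $ED\le K\min\{1,2/\sqrt n\}$. This is at most $CKT_1$, because $\rho^l\ge e^{-4s_0}$.

**Case 2: $s\ge s_0$ and $\gamma\ge1/20$.** Every piece $Q$ of $\sigma$ has $W(Q)\ge0$. To see this, modify $\sigma$ so that it fixes the indices of $Q$. If their cycle has other indices, send the predecessor of $i_1$ to the successor of $i_r$. The deleted edges have count zero, so the score changes by at least $-W(Q)$. Optimality of $\sigma$ proves the claim.

In particular, every piece of length one lies in $Z=\{i:N_{ii}=0\}$. Let $V$ be the total length of the other pieces of $\sigma$. Lemma 2 with $x=0$ gives $EV\le CKT_1$. (For $\gamma=1$ there are no strong edges, and $V=0$.)

A permutation cannot move exactly one index, so

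$$M\le2V+|Z|\,\mathbb 1(|Z|\ge2).$$

The mean of the last term is at most

$$\min\{E|Z|,\ E[|Z|(|Z|-1)]\}\le K\min\{e^{-\gamma n},\,K(1-2\gamma\eta)^l\}.$$

As $D\le M$ and $\gamma\ge1/20$, the bound follows.

**Case 3: $s\ge s_0$ and $\gamma<1/20$.** Each deleted edge $e$ enters the first index of an open piece, and each open piece has one such edge. It satisfies $p_e\le b$, and hence $N_e\le nb+1/\gamma$. Comparing $\sigma$ with the identity gives $\sum_Q(Y(Q)+1/\gamma)\ge0$, where the sum is over the pieces of $\sigma$. Therefore

$$M\le\sum_{\text{all strong }Q}\big(\gamma Y(Q)+|Q|+1\big)_+ .$$

By Lemma 2 and $\gamma\le\log z\le2\gamma$, the expected contribution of the pieces of length $r\ge2$ is at most

$$CKe^{-4r}T_1\int_{-(r+1)/\gamma}^\infty z^{-x}dx\le CKe^{-2r}T_1/\gamma .$$

For a piece consisting of a single index $i$, we have $Y=nb-N_{ii}$, $p_{ii}\ge b+\gamma$ and $b+\gamma\le1/10$. Thus

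$$Ee^{10\gamma Y}\le\exp\{10\gamma nb-n(b+\gamma)(10\gamma-50\gamma^2)\}\le e^{-5s}.$$

Since $(y+2)_+\le Ce^{10y}$, and $e^{-5s}\le T_1/\gamma$ by (4), we conclude that $EM\le CKT_1/\gamma$.

It remains to pass from $M$ to $D$. By (10),

$$D\le12\gamma M+\frac2n\sum_{i,j}(|X_{ij}|-6n\gamma)_+ .$$

Because $s\ge1$, every real $y$ satisfies $(|y|-6n\gamma)_+\le C\gamma^{-1}e^{-6s}(\cosh\gamma y-1)$. The binomial moment generating function gives

$$E\cosh(\gamma X_{ij})-1\le e^{sp_{ij}}-1\le p_{ij}e^s.$$

Hence $ED\le12\gamma EM+CK\gamma e^{-5s}/s\le CKT_1$. □

### 5.2 Lower bound

We return to correct models with $\eta=1/K$. Let $S$ be a sum of $l$ i.i.d. steps, equal to $\pm1$ with probabilities $(1\pm\gamma)/K$ and to $0$ otherwise. Put

$$\psi=\Pr(S<0)+\tfrac12\Pr(S=0).$$

Let $U$ be the number of empty cells, after $l$ independent draws, among $K$ disjoint cells of probability $\gamma/K$ each.

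**Lemma 3.** *For $0<\gamma\le1$,*

$$\mathcal E(K,l,\gamma)\ge\max\Big\{\frac{2\lfloor K/2\rfloor}K\,\gamma\psi,\ \ \frac\gamma K\,E(U-1)_+\Big\}.$$

*Proof.* We give two mixtures on finite sets; replacing the points by unit intervals turns them into densities on the line. Both have linearly independent components and gap $\gamma$.

*Paired mixture.* On $\{1,\dots,K\}$, form $\lfloor K/2\rfloor$ disjoint pairs. A paired component $j$ has mass $(1+\gamma)/2$ at $j$ and $(1-\gamma)/2$ at its partner. An unpaired component is concentrated at its own point.

Fix a pair, and reveal to the learner the correspondence outside it. Two equiprobable hypotheses remain, and their likelihood ratio test errs with probability $\psi$. So any procedure mislabels each paired point with probability at least $\psi$. Each such mistake adds at least $\gamma/K$ to the error.

*Erasure mixture.* On $\{0,1,\dots,K\}$, component $j$ has mass $\gamma$ at $j$ and $1-\gamma$ at $0$. The number of non-zero points missing from the sample has the law of $U$. Given the sample, all matchings of these points to the $U$ labels never seen outside $0$ are equally likely. Any procedure therefore mislabels at least $(U-1)_+$ of them in conditional expectation, at a cost of $\gamma/K$ each. □

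We now evaluate these two quantities. For $0<\gamma<1$, tilting by $z^{-S}$ gives

$$\psi=\rho^l\Big[\tfrac12{\Pr}^*(S=0)+\sum_{k\ge1}z^{-k}{\Pr}^*(S=-k)\Big].\tag{11}$$

Under this tilted law the walk is symmetric, has $q_0\ge1/3$, and has variance $v=2n\beta/\rho\in[2n\beta,6n\beta]$.

The falling factorial moments of $U$ are $E(U)_k=(K)_k(1-k\gamma/K)^l$ for $k\le K$. In particular, $E(U)_3\le E(U)_2\,EU$. Since $U^2(U-1)=(U)_3+2(U)_2$, the Cauchy–Schwarz inequality yields

$$E(U-1)_+\ge\frac{(E(U)_2)^2}{E(U)_3+2E(U)_2}\ge\frac{E(U)_2}{2+EU}.\tag{12}$$

**Theorem 2. *(Worst-case probability of error)*** *For all $K\ge3$, $l\ge0$ and $\gamma\in[0,1]$,*

$$\mathcal E(K,l,\gamma)\asymp\frac{\big(1-2(1-\beta)/K\big)^l}{\sqrt{1+n\beta}}+\frac\gamma K\big(\mu-1+e^{-\mu}\big).$$

*Voting attains the upper bound.*

*Proof.* The right side is $T_1+T_2$. In Theorem 1 we now have $K\eta=1$ and $e_R=e_B$. Its second term is $(\gamma/K)\min\{Ke^{-\gamma n},\mu^2\}$, which is at most $CT_2$ by (5). This proves the upper bound.

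Next, $E(U)_2\ge\frac23\mu^2$ and $EU\le Ke^{-\gamma n}$. So Lemma 3, (12) and (5) give $\mathcal E\ge cT_2$.

It remains to show that $\mathcal E\ge cT_1$. Suppose first that $s\ge1$. By Lemma 3, it suffices to prove $\gamma\psi\ge cT_1$. For $\gamma=1$ we have $\psi=T_1/2$. For $\gamma<1$ we use (11), noting that $v\ge n\ge\gamma^{-2}$ whenever $\gamma<1/2$. By Lemma 1(b), there is a universal $v_0$ such that $\Pr^*(S=-k)\ge c/\sqrt v$ for $v\ge v_0$ and $0\le k\le\sqrt v$.

- If $v\ge v_0$ and $\gamma\ge1/2$, keep the term $k=0$.
- If $v\ge v_0$ and $\gamma<1/2$, keep the terms $0\le k\le1/\gamma$, for which $z^{-k}\ge e^{-2}$.
- If $v<v_0$, then $\gamma\ge\min\{1/2,v_0^{-1/2}\}$ and $\Pr^*(S=0)\ge(1-v/l)^l\ge e^{-2v_0}$.

Each case gives $\gamma\psi\ge cT_1$.

If $s<1\le n$, the case just proved and (4) give $\mathcal E(K,l,\gamma)\ge\mathcal E(K,l,n^{-1/2})\ge c/\sqrt n$. Also $n\beta\ge n-s$, so $T_1\le1/\sqrt n$.

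Finally, if $n<1$, then $\mathcal E(K,l,\gamma)\ge\mathcal E(K,K,1)\ge c\ge cT_1$. □

### 5.3 Exact asymptotics

The next result shows that one of the two mixtures of Lemma 3 is asymptotically the hardest of all.

**Theorem 3. *(Exact worst-case constant)*** *Fix $0<\gamma<1$. As $n=l/K\to\infty$, uniformly in $K\ge3$,*

$$\mathcal E(K,l,\gamma)=(1+o(1))\max\Big\{\frac{2\lfloor K/2\rfloor}K\cdot\frac{1+\beta}4\sqrt{\frac{\rho}{\pi n\beta}}\;\rho^l,\ \ \frac\gamma K\big(\mu-1+e^{-\mu}\big)\Big\}.$$

*Proof.* Throughout the proof, $o(\cdot)$ is uniform in $K$ and in the mixture.

*Step 1: the lower bound.* By (11), Lemma 1(b) and the identity $(z+1)/(z-1)=(1+\beta)/\gamma$,

$$\gamma\psi\sim\frac{1+\beta}4\sqrt{\frac\rho{\pi n\beta}}\;\rho^l.\tag{13}$$

If $K<n^2$, then, because $\beta+\gamma>1$,

$$T_2\le K(1-2\gamma/K)^l\le n^2e^{-2(\beta+\gamma-1)n}\rho^l=o(T_1).\tag{14}$$

If $K\ge n^2$, then $E(U)_k\sim\mu^k$ for every fixed $k$. We claim that in this range

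$$E(U-1)_+\ge(1-o(1))h(\mu),\qquad EU\cdot E\frac U{U+1}\le(1+o(1))h(\mu).\tag{15}$$

Pass to a subsequence along which $\mu$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, use (12) and $U/(U+1)\le\min\{1,U/2\}$. Otherwise $U$ converges to a Poisson variable, in law and in all moments. For a Poisson variable of mean $\mu$, both left sides equal $h(\mu)$. This proves (15).

Lemma 3 and (13)–(15) give the lower bound. For the upper bound we analyse Algorithm 1.

*Step 2: the effect of the weights.* Let $g_y(x,p)=p(1-y^{-1})-x(y-1)$. On the compact set $0\le x\le p-\gamma\le1-\gamma$, define the continuous function

$$u(x,p)=g_{\zeta(p)}(x,p)-(1-\beta)-\tfrac w2(1-p-x).$$

By (6), $g_z(p-\gamma,p)=1-\beta+\frac w2(1+\gamma-2p)$ and $1+w/2=1/\beta$. Hence

$$u(x,p)=\big[g_{\zeta(p)}(p-\gamma,p)-g_z(p-\gamma,p)\big]+(p-\gamma-x)\big(\zeta(p)-1/\beta\big).$$

The number $\zeta(p)$ is the unique maximiser of $y\mapsto g_y(p-\gamma,p)$ on $[z_-,z_+]$, and it equals $z$ only when $p=(1+\gamma)/2$. So both terms are non-negative, and they vanish together only at $(x_0,(1+\gamma)/2)$. By compactness, there is $\delta=\delta(\gamma,\epsilon)>0$ such that $u(x,p)\ge\delta$ whenever $x\le x_0-\epsilon$.

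*Step 3: all long pieces but twin swaps are negligible.* From now on, call an edge strong if its count is positive, whatever the value of $\gamma$. Let $W'(Q)$ be $W(Q)$ with each count $N_{ij}$ multiplied by $\log\zeta(p_{jj})$. The exchange argument of Case 2 in Theorem 1 shows that every piece of the Stage 1 permutation has $W'(Q)\ge0$.

For an index $j$ of $Q$, let $y_j=p_e$ if an edge $e\in Q$ enters $j$, and $y_j=0$ otherwise. Then $Ee^{W'(Q)}=(\phi')^l$, where, because $A+B\le r$,

$$\phi'=1-\eta\sum_jg_{\zeta(p_{jj})}(y_j,p_{jj})\le\rho-\eta\Big[(r-2)(1-\beta)+\sum_ju(y_j,p_{jj})\Big].$$

The multinomial generating function also gives

$$\Pr(Q\text{ strong},W'\ge0)\le E\Big[e^{W'}\prod_{t<r}N_{i_ti_{t+1}}\Big]\le(\phi')^{\,l-r+1}\prod_{t<r}nz_+p_{i_ti_{t+1}}.$$

We sum these bounds as in Lemma 2, using (7) and $r\le l/2$. The pieces of length $r\ge3$ contribute at most $2K(3nz_+)^{r-1}e^{-(r-2)s/4}\rho^l$.

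A piece of length two that is not a closed twin pair has $y_j\le x_0-\epsilon$ for some $j$. Such pieces contribute at most $6Knz_+e^{-\delta n/2}\rho^l$.

Let $J$ be the union of the Stage 1 pieces of length at least two, other than closed twin pairs. We have shown that $E|J|=o(KT_1)$.

*Step 4: the final loss.* Let $m$ be the number of twin pairs. Suppose that a twin pair holds its own two labels, in either order, before Stage 3. The outcome of its vote does not depend on that order. An example takes part in this vote with probability $2/K$, and supports the correct order with probability $(1+p_{jj}-p_{ij})/K\ge(1+\gamma)/K$.

So the vote between the pair's own labels errs with unconditional probability at most $\psi$. The resulting contribution to the loss $D$ of Theorem 1 is at most $2-2(p_{ij}+p_{ji})\le2\gamma+4\epsilon$.

An index outside $J$ and outside the swapped twin pairs either keeps its correct label in Stage 2, or has both its label and its region freed. Let $I$ be the set of indices of the second kind, so that $I\subseteq Z=\{i:N_{ii}=0\}$. Stage 2 frees $|I|+q$ regions, for some $q\le|J|$. It gives each index of $I$ a wrong label with probability $1-1/(|I|+q)$.

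Charge such a mistake $a_i=p_{ii}$ if $i$ has no twin. If $i$ has a twin, charge $a_i=2$, which covers any effect on the twin in Stage 3. Likewise, charge $2$ to every index of $J$. These charges cover all the loss not counted above. Moreover,

$$\sum_{i\in I}a_i\Big(1-\frac1{|I|+q}\Big)\le\sum_{i\in Z}a_i\Big(1-\frac1{|Z|}\Big)+2q .$$

The excess error of Algorithm 1 is therefore at most

$$\frac{2m}K(\gamma+2\epsilon)\psi+L+o(T_1),\qquad L=\frac1KE\sum_{i\in Z}a_i\Big(1-\frac1{|Z|}\Big).\tag{16}$$

*Step 5: the term $L$.* If $K<n^2$, then $L\le\frac2KE[|Z|(|Z|-1)]=o(T_1)$ by (14).

Let $K\ge n^2$. Given $N_{ii}=0$, every other diagonal cell still has probability at least $\gamma/K$. So $|Z|-1$ is conditionally stochastically dominated by $U$, and

$$L\le\frac1K\sum_ia_i\Big(1-\frac{p_{ii}}K\Big)^l\;E\frac U{U+1}.$$

The function $p(1-p/K)^l$ decreases for $p\ge1/n$. An index without a twin thus contributes at most $\gamma(1-\gamma/K)^l$ to the sum. An index with a twin has $p_{ii}\ge\gamma+x_0-\epsilon$, and contributes $o((1-\gamma/K)^l)$. By (15), in both ranges of $K$,

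$$L\le\Big(1-\frac{2m}K\Big)T_2+o(T_1+T_2).$$

With this estimate, (16) is affine in $m\in[0,\lfloor K/2\rfloor]$, so it is largest at an endpoint. By (14), the term $T_2/K$ that remains for odd $K$ is $o(T_1+T_2)$. Hence

$$\mathcal E(K,l,\gamma)\le\Big(1+\frac{2\epsilon}\gamma+o(1)\Big)\max\Big\{\frac{2\lfloor K/2\rfloor}K\gamma\psi,\ T_2\Big\}.$$

Apply (13) and let $\epsilon\to0$. □

## 6 Minimum number of labelled examples

We can now say how many labels per class guarantee a given excess error for every number of classes. For integers $n\ge1$, let

$$\mathcal E^*(n,\gamma)=\sup_{K\ge3}\mathcal E(K,nK,\gamma),\qquad \kappa(\gamma)=\min\{2(1-\beta),\gamma\}\ge\gamma^2 .$$

**Corollary 1. *(Labels per class)*** *For all $n$ and $\gamma$,*

$$\mathcal E^*(n,\gamma)\asymp\frac{e^{-2(1-\beta)n}}{\sqrt{1+n\beta}}+\gamma e^{-\gamma n}.$$

*For fixed $\gamma$ and $n\to\infty$,*

$$\mathcal E^*(n,\gamma)\sim\begin{cases}\dfrac{1+\beta}{4\sqrt{\pi n\beta}}\,e^{-2(1-\beta)n}&\text{if }0<\gamma<4/5,\\[2ex] \gamma e^{-\gamma n}&\text{if }4/5\le\gamma<1.\end{cases}$$

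*For fixed $0<\gamma\le1$, the least $n$ with $\mathcal E^*(n,\gamma)\le\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\kappa(\gamma)$ as $\varepsilon\to0$.*

*Proof.* We have $\rho^l\le e^{-2(1-\beta)n}$ and $T_2\le\gamma\mu/K\le\gamma e^{-\gamma n}$. Both bounds are approached as $K\to\infty$ with $n$ fixed. Moreover, for $\gamma>0$, the inequality $2(1-\beta)<\gamma$ is equivalent to $\gamma<4/5$. The statements now follow from Theorems 2 and 3. □

For $\gamma<4/5$, the main risk is that two similar classes exchange their labels. For $\gamma\ge4/5$ and sufficiently many classes, it is that some classes are never observed in their own regions. By (14), the second effect is negligible when $K$ and $\gamma<1$ are fixed and $l\to\infty$.

## 7 Remarks and open challenges

### 7.1 What if the unlabelled sample is finite?

Theorem 1 places no assumption on how the regions were obtained. It applies, conditionally on the unlabelled sample, to estimated regions with gap $\gamma$, including those of an incorrect model. The error then approaches $e_R$, the error of the best labelling of those regions.

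### 7.2 What remains open?

Theorems 2 and 3 describe the worst mixture with a given gap, and a particular mixture may be easier. We have not optimised the universal constants in Theorem 2. For unequal priors, Theorem 1 is only an upper bound. The mixing weights then carry information about the labels, and the exact worst case for a prescribed vector of priors remains to be found.

## 8 Summary

For equiprobable classes, we have determined the best bound on $P_e(l,\infty)-e_B$ in terms of $K$, $l$ and the gap. Voting attains it up to a universal constant at every sample size. Weighted Voting, with $\epsilon\to0$, attains its asymptotic constant uniformly in $K$. The required number of labels per class is bounded independently of $K$, and its dependence on the gap changes form at $\gamma=4/5$.
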